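# The Price of Privacy for Each Stage of Federated Meta-Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— In personalized federated learning (PFL) based on meta-learning, each client uses a query set for an inner gradient step and a support set for an outer update. We ask how much differential privacy (DP) costs in each stage when the server is untrusted and every loss is smooth and strongly convex. The answer changes abruptly at an inner learning rate whose value we determine asymptotically. Below it, the minimax excess risk decays as $(n\epsilon)^{-2}$ in both datasets, and the query set is the cheaper one to protect. Above it, improving on ordinary private federated learning by more than a constant factor requires a number of records exponential in the model size $d$. This holds even for two clients with unlimited interaction, whereas a trusted server needs nearly linearly many records. From $\sqrt2$ times the threshold onward, the minimax rate is $(n_Q\epsilon_Q)^{-4/d}+(n_S\epsilon_S)^{-6/d}$ up to logarithmic factors for $d\ge7$, so the query set becomes the bottleneck.**

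***Index Terms*— Federated learning, meta-learning, differential privacy, minimax rates, privacy budget allocation.**

## I. Introduction

PFL based on model-agnostic meta-learning (MAML) trains an initialization that each client adapts by one gradient step [2], [3]. Wei *et al.* [1] argue that its two gradient stages make privacy harder to provide. They divide a privacy budget between the stages and prove a convergence bound for strongly convex losses that deteriorates with the model size.

An upper bound for one algorithm cannot show whether these costs are necessary. We therefore ask: *what does privacy cost in each stage under the best possible protocol, and which stage needs the budget?*

Let the losses be $l$-strongly convex and $L$-smooth, with $\rho$-Lipschitz Hessians and gradients in a ball of radius $B$. Let $\eta$ be the inner learning rate. The answer depends on
$$\Lambda=\eta\rho B/l .$$
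The strong convexity results for MAML in [1], [4], [5] all require $\Lambda<1$. To our knowledge, no private lower bound specific to this objective was known. Our contributions are as follows.

- For $\Lambda<1$ and small $\eta l$, we show that meta-learning admits the privacy cost of ordinary federated learning. The contribution of the query set is discounted by $(\eta l)^2$.
- For every $\Lambda>1$, we prove that every private protocol suffers a curse of dimensionality. The critical value $\Lambda=1$ is therefore sharp as $\eta l\to0$.
- For $\Lambda>\sqrt2$, we find the exact exponents: $4/d$ for the inner stage and $6/d$ for the outer stage. The two stages thus exchange their order of importance.

Section II gives the model, Section III the algorithm, and Section IV the upper and lower bounds. Section V derives their consequences, Section VI discusses earlier work, and Section VII concludes. Proofs are in the appendices, and Tab. I lists the notation.

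**TABLE I. Summary of Main Notation**

| Symbol | Meaning |
|---|---|
| $U$, $d$ | Number of clients, model size |
| $X\in\{Q,S\}$ | Query set (inner stage) or support set (outer stage) |
| $n_X$, $\epsilon_X$ | Records per client and privacy level in stage $X$ |
| $N_X$, $M_X$ | $(n_X\epsilon_X)^2$ and $N_X/\log(1/\delta)$ |
| $\kappa$, $\Lambda$ | $L/l$ and $\eta\rho B/l$ |
| $\mathbb B(w,r)$ | Euclidean ball with center $w$ and radius $r$ |
| $c$, $C$ | Positive constants depending only on $\kappa$ and $\Lambda$ |

## II. Preliminaries

### A. Framework of PFL

There is an even number $U\ge2$ of clients and a public loss $f(w,x)$, with $w\in\mathbb R^d$. Let $F_i^Q$ and $F_i^S$ be the averages of $f$ over the query and support sets of client $i$. We follow the naming in [1], where the query set drives the inner step. The objective is
$$G(w)=\frac1U\sum_{i=1}^UG_i(w),\qquad G_i(w)=F_i^S(\theta_i(w)),\qquad \theta_i(w)=w-\eta\nabla F_i^Q(w).\tag{1}$$
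Let $w^\star$ minimize $G$, and let $w_F$ minimize the ordinary objective $F=U^{-1}\sum_iF_i^S$. Norms of derivatives are operator norms.

*Assumption 1:* Each $f(\cdot,x)$ is $C^3$, with $lI\preceq\nabla^2f\preceq LI$ and $\|\nabla^3f\|\le\rho$.

*Assumption 2:* For each $w$, the gradients $\nabla f(w,x)$ of all records lie in some ball of radius $B$.

The ball need not be centered at the origin, which makes Assumption 2 compatible with strong convexity on $\mathbb R^d$. Throughout, $\kappa>1$ and $0<\eta\le1/(4L)$.

### B. Differential Privacy With an Untrusted Server

A protocol has any finite number of rounds. Each client's message depends on its data, its independent private randomness, and earlier messages. The transcript $\Pi$ contains all messages, the public randomness, and the output $w_{\rm out}$. This is the public-transcript model of [7].

*Definition 1:* Let $\epsilon_Q,\epsilon_S\in(0,1]$ and $\delta\in(0,1/e]$. A protocol is *private* if
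$$\Pr[\Pi\in E]\le e^{\epsilon_X}\Pr[\Pi'\in E]+\delta$$
for all events $E$, whenever the inputs producing $\Pi$ and $\Pi'$ differ in one record of one stage-$X$ dataset.

The minimax excess risk is
$$\mathcal R=\sup_f\ \inf_{\text{private protocols}}\ \sup_{\text{datasets}}\ \mathbb E\,G(w_{\rm out})-G(w^\star),$$
where $f$ and its record space range over all choices satisfying Assumptions 1 and 2.

Replacing $f(w,x)$ by $f(tw,x)/(lt^2)$ and $\eta$ by $\eta l$ divides the risk by $lt^2$ and maps
$$(l,L,\rho,B,\eta)\longmapsto(1,\kappa,\rho t/l,B/(lt),\eta l).\tag{2}$$
In the algorithm, the lemmas and the proofs we take $t=B/l$ unless stated otherwise. Thus $l=B=1$ and $\rho=\Lambda/\eta$. Theorems and Section V use the original units.

## III. Differentially Private Personalized Federated Learning

### A. The Algorithm

Let $w_0$ minimize $f(\cdot,x_0)$ for a fixed public record $x_0$. Then
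$$\|\nabla f(w,x)\|\le2+\kappa\|w-w_0\|,$$
and $w_F\in\mathbb B(w_0,2)$. Put $W=\mathbb B(w_0,4)$ and $T=\lceil UM_S\rceil$. Let $C_1$ be a sufficiently large constant.

*1) Noisy Descent:* The inputs are functions $\Phi_i$, a ball, a modulus $\mu$ and a noise level $v$. Start at the center of the ball. In round $t\le T$, each client sends $\nabla\Phi_i(w^t)+\mathcal N(0,C_1TvI)$. The server takes a projected step of size $1/(\mu t)$ against the average message. The output is $w^T$.

*2) Taylor Sketch:* Given a public center $\hat w$, this routine privatizes one function $\Phi=F_i^X$ on $\mathbb B(\hat w,R_1)$, where $R_1=12\eta\kappa$. Write $M=M_X$ and $K_k=(3\cdot2^k)^d$. Let $m$ be the largest integer with $K_m\le M$.

Set $\mathcal V_0=\{\hat w\}$. For $1\le k\le m$, choose a $2^{-k}R_1$-net $\mathcal V_k$ of the ball with at most $K_k$ points. Give each $u\in\mathcal V_k$ a parent $u'\in\mathcal V_{k-1}$ within distance $r_k=2^{1-k}R_1$. Let $P_u$ be the quadratic Taylor polynomial of $\Phi$ at $u$.

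The client releases the following quantities, with independent Gaussian noise in every entry:

- $\nabla\Phi(\hat w)$, with variance $C_1/M$;
- $\nabla^2\Phi(\hat w)$, with variance $C_1d/M$;
- for each $u\in\mathcal V_k$, $k\ge1$, with variance $C_1dmK_k/M$, the value, gradient and Hessian at $y=0$ of
$$y\longmapsto\frac{(P_u-P_{u'})(u+r_ky)}{\rho r_k^3}.\tag{3}$$

For a point $\theta$ of the ball, the server finds a nearest $u\in\mathcal V_m$. It sums the noisy increments over $u$ and its ancestors to estimate $P_u-\Phi(\hat w)$. We write $\hat\Phi(\theta)$ and $\widehat{\nabla\Phi}(\theta)$ for the value and gradient of this estimate at $\theta$.

**Algorithm 1: Private meta-training**

1. Run noisy descent on the $F_i^S$ over $\mathbb B(w_0,2)$, with $\mu=1$ and $v=1/M_S$. Call the result $\hat w$.
2. Continue with one of two options.
   - **Option A (for $\Lambda<1$).** Run noisy descent on the $G_i$ over $\mathbb B(\hat w,(1-\Lambda)/(8\kappa))$, with $\mu=(1-\Lambda)/2$ and $v=1/M_S+\eta^2/M_Q$.
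   - **Option B.** If $\min(M_Q,M_S)<6^d$, output $\hat w$. Otherwise each client sketches both of its losses. The server minimizes
   $$\hat G(w)=\frac1U\sum_i\hat F_i^S\Big(\operatorname{Proj}_{\mathbb B(\hat w,R_1)}\big(w-\eta\widehat{\nabla F_i^Q}(w)\big)\Big)$$
   over a finite $(\eta/M_S)$-net of $\mathbb B(\hat w,6\eta\kappa)$.

Option A adds no noise to the inner model, which is never transmitted.

### B. Privacy Analysis

*Theorem 1:* Both options of Algorithm 1 are private.

*Proof:* See Appendix B. ∎

## IV. Convergence Analysis

We begin with the landscape of $G$. The next lemma adapts calculations from [4], [5] to two datasets.

*Lemma 1:* The function $G$ has a minimizer, and the following hold.

(a) Every minimizer satisfies $\|w^\star-w_F\|\le6\eta\kappa$.

(b) On $W$, we have $\|\nabla G_i\|\le8\kappa$ and $\|\nabla^2G\|\le C$. Replacing a support record changes $\nabla G_i$ there by at most $2/n_S$. Replacing a query record changes it by at most $C\eta/n_Q$.

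(c) If $\Lambda<1$, then $\nabla^2G(w)\succeq(1-\Lambda-4\eta\kappa-2\kappa\|w-w_F\|)I$.

*Proof:* See Appendix A. ∎

The lower bounds use the following conditions, in which $c_0>0$ is a small absolute constant:
$$\delta\le\frac{c_0}{Un},\qquad \delta\log(1/\delta)\le\epsilon^2,\qquad n\epsilon\ge\frac1{c_0}.\tag{4}$$

### A. Challenges in Proving Lower Bounds

*1) Unlimited Interaction:* Clients might try to locate the minimizer adaptively, without describing their whole losses. The next lemma rules out a substantial gain from doing so.

*Lemma 2:* There is an absolute constant $C_0$ with the following property. Assume (4), and let each client hold $n$ records in $\{0,1\}^K$, where $K=\lceil C_0Un^2\epsilon^2\rceil$. Let $\bar x$ be the mean of all records. For every protocol with an $(\epsilon,\delta)$-DP transcript and output $\hat\jmath\in\{1,\dots,K\}$, some input satisfies
$$\Pr\Big[\bar x_{\hat\jmath}\le\max_j\bar x_j-\tfrac18\Big]\ge\tfrac14 .$$

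*Proof:* See Appendix C. ∎

*2) Strong Convexity of Every Loss:* To apply Lemma 2, we need many nearly optimal points, although each loss is strongly convex. We make the third derivative in the inner step cancel the curvature of $G$ exactly. The cancellation holds on a $(d-1)$-dimensional disk when $\Lambda>1$, and on a full ball when $\Lambda>\sqrt2$.

*3) Unequal Influence of the Stages:* A perturbation of the loss with width $s$ and bounded third derivative has height of order $s^3$. It enters $G$ at that order through the support set. Through the query set it enters by its gradient, at order $s^2$. This difference produces the two exponents.

### B. Small Inner Learning Rates

*Theorem 2:* If $\eta\le l/(\rho B+100L^2)$, then Option A gives
$$\mathcal R\le C\frac{B^2}{l}\,\frac dU\left(\frac1{M_S}+\frac{(\eta l)^2}{M_Q}\right).\tag{5}$$
If both stages satisfy (4), then
$$\mathcal R\ge c\frac{B^2}{l}\,\frac1{U^2}\left(\frac1{N_S}+\frac{(\eta l)^2}{N_Q}\right).\tag{6}$$

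*Proof:* See Appendix D. ∎

For fixed $U$ and $d$, these bounds match up to $\log(1/\delta)$. The first term of (5) is the privacy term of ordinary strongly convex federated learning [6].

### C. Large Inner Learning Rates

*Theorem 3:* Suppose $\eta>l/(\rho B)$, $d\ge2$, and both stages satisfy (4). Put $d'=d$ if $\Lambda>\sqrt2$, and $d'=d-1$ otherwise. Then
$$\mathcal R\ge c\,\eta^2lB^2\left[(UN_Q)^{-2/d'}+(UN_S)^{-3/d'}\right].\tag{7}$$

*Proof:* See Appendix E. ∎

*Theorem 4:* For every $\Lambda$, the point $\hat w$ from Step 1 satisfies
$$\mathbb E\,G(\hat w)-G(w^\star)\le C\frac{B^2}{l}\left(\frac d{UM_S}+(\eta l)^2\right).\tag{8}$$
If $d\ge6$ and $M_0=\min(M_Q,M_S)\ge3$, then Option B gives
$$\mathcal R\le C\eta^2lB^2\left[\frac{\log^2M_Q}{M_Q^{2/d}}+\frac{\log^2M_S}{M_S^{3/d}}\right]+C\frac{B^2}{l}\left[\frac d{M_0}+\eta l\sqrt{\frac d{M_0}}\right].\tag{9}$$

*Proof:* See Appendix F. ∎

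*Remark 1:* The learning rate limits in Theorems 2 and 3 have ratio $1+100L^2/(\rho B)$. For fixed $\kappa$, Theorem 2 covers every fixed $\Lambda<1$ once $\eta l$ is small, and Theorem 3 covers every $\Lambda>1$.

## V. Consequences for System Design

In this section both stages satisfy (4).

### A. Privacy Levels and Numbers of Records

*Corollary 1:* Suppose $\Lambda>\sqrt2$, $d\ge7$, $U\le2^d$ and $d\le(\eta l)^2M_0^{1-6/d}$. Up to factors polylogarithmic in $N_Q$, $N_S$ and $1/\delta$,
$$\mathcal R\asymp\eta^2lB^2\left[(n_Q\epsilon_Q)^{-4/d}+(n_S\epsilon_S)^{-6/d}\right].$$

*Proof:* The last hypothesis makes the second part of (9) at most $C\eta^2lB^2M_0^{-3/d}$. In (7), we have $U^{-3/d}\ge1/8$. ∎

The last hypothesis holds for all large enough $M_0$. Tab. II compares the two regimes.

**TABLE II. Cost of Each Stage for Fixed $U$ and $d$ (units of $B^2/l$, logarithms omitted)**

| Regime | Inner stage | Outer stage | Costs balance when |
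|---|---|---|---|
| Theorem 2 | $(\eta l)^2(n_Q\epsilon_Q)^{-2}$ | $(n_S\epsilon_S)^{-2}$ | $n_Q\epsilon_Q\asymp\eta l\,n_S\epsilon_S$ |
| Corollary 1 | $(\eta l)^2(n_Q\epsilon_Q)^{-4/d}$ | $(\eta l)^2(n_S\epsilon_S)^{-6/d}$ | $n_Q\epsilon_Q\asymp(n_S\epsilon_S)^{3/2}$ |

An even split of a total budget loses only a constant factor in either rate. However, one dataset can be protected much more strongly at the same order of risk. It is the query set in the first regime and the support set in the second.

### B. Model Size

*Corollary 2:* If $\Lambda>1$ and $1+\log(U\min(N_Q,N_S))\le d\le(\eta l)^2UM_S$, then $\mathcal R\asymp\eta^2lB^2$, with no logarithmic loss. The point $\hat w$ attains this order.

*Proof:* The bracket in (7) is at least $e^{-3}$. Now apply (8). ∎

In this range, ordinary private federated learning followed by local adaptation is minimax optimal up to a constant.

### C. Trust in the Server

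*Proposition 1:* Let $n=\min(n_Q,n_S)$ and $\epsilon=\min(\epsilon_Q,\epsilon_S)$, with $Un\epsilon\ge3$. A trusted server can release an $\epsilon$-DP model with expected excess risk at most
$$C\frac{B^2}{l}\frac{d\log(Un\epsilon)}{Un\epsilon}.$$

*Proof:* Use normalized units. Take a $t$-net of $W$ with $t=(Un\epsilon)^{-1/2}$ and at most $(12/t)^d$ points. By Lemma 1(b), its best point has excess at most $Ct^2$, and the score $G(u)-G(w_0)$ has sensitivity $\Delta\le C/(Un)$. On $k$ candidates, the exponential mechanism [21] is $\epsilon$-DP and loses at most $2\Delta(1+\log k)/\epsilon$ in expectation. ∎

Fix $\eta l$ and $\Lambda>1$, and take as target a small constant multiple of $\eta^2lB^2$. A trusted server reaches it with $Un\epsilon=O(d\log d)$. By Theorem 3, an untrusted server requires $UN_X\ge2^{\Omega(d)}$ in both stages.

## VI. Related Works

### A. Federated Meta-Learning

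Finn *et al.* [4] proved strong convexity of the MAML objective for $\Lambda\le1/8$. Xu, Chen and Karbasi [5] localized this property under a variance assumption and gave a non-convex example with strongly convex tasks. Option A is a private version of their two-phase method. The strongly convex bound of [1] needs $(1-\eta L)(l-\eta L^2)>\eta\rho B$, and its error term does not vanish with the sample size.

Private meta-learning is also studied in [16] and [17], the latter separating several privacy models. Leakage from the two MAML datasets is examined in [18]. These works do not give minimax rates for (1).

### B. Distributed Learning With Differential Privacy

Lowy and Razaviyayn [6] studied optimal convex rates without a trusted server. Selection is known to be hard under local privacy [13], [14], and Asi *et al.* [15] proved a square-root lower bound for adaptive Gaussian aggregation. Here a client may run any private mechanism on many records, which is why we need Lemma 2.

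That lemma combines two existing ideas. One is the Hellinger cut-and-paste argument for set disjointness [9]. The other is the score-based bound on private Fisher information in [10], which Cai and Li [7] established for fully interactive protocols under concentrated DP. Privacy and information cost were connected in [11], and disjointness was embedded in non-convex optimization in [12].

Our sketch draws on private release of smooth queries [22] and on hierarchical noise allocation [23]. The main new ingredient is the construction in Appendix E, which places selection inside strongly convex meta-learning at every $\Lambda>1$.

## VII. Conclusion

With an untrusted server, one adaptation step can turn a parametric private learning problem into a nonparametric one. The change occurs asymptotically at $\eta=l/(\rho B)$, and it reverses which stage is more expensive to protect.

These are worst-case results for the global excess of the empirical objective, and they do not cover cryptographic protocols. For $1<\Lambda\le\sqrt2$, our bounds leave the effective dimension between $d-1$ and $d$. Determining it remains open.

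## Appendix A: Proof of Lemma 1

The map $\eta\nabla F_i^Q$ is $1/4$-Lipschitz. Hence $\|\theta_i(w)\|\to\infty$ as $\|w\|\to\infty$, and $G$ attains its minimum. With $A_i=I-\eta\nabla^2F_i^Q(w)$,
$$\nabla G_i=A_i\nabla F_i^S(\theta_i),\qquad \nabla^2G_i=A_i\nabla^2F_i^S(\theta_i)A_i-\eta\nabla^3F_i^Q(w)[\nabla F_i^S(\theta_i)].\tag{10}$$
Put $g=\|\nabla F(w)\|$. Points in a unit ball have mean squared distance at most one from their mean. Assumption 2 therefore gives
$$\frac1U\sum_i\|\nabla F_i^S(w)\|\le g+1,\qquad\|\nabla F_i^Q(w)\|\le g+2 .$$
Also, $\|\nabla F_i^S(\theta_i)-\nabla F_i^S(w)\|\le\eta\kappa\|\nabla F_i^Q(w)\|$.

(a) These bounds imply $\|\nabla G-\nabla F\|\le\eta\kappa(2g+3)$. At a stationary point of $G$, this gives $g\le6\eta\kappa$, because $\eta\kappa\le1/4$. Strong convexity gives $\|w-w_F\|\le g$.

(b) On $W$, all loss gradients have norm at most $6\kappa$, so $\|\nabla F_i^S(\theta_i)\|\le8\kappa$. The norm bounds follow from (10). A support replacement changes $\nabla F_i^S$ by at most $2/n_S$. A query replacement changes $A_i$ by at most $\eta\kappa/n_Q$ and $\theta_i$ by at most $2\eta/n_Q$. The sensitivity bounds follow.

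(c) By (10), the least eigenvalue of $\nabla^2G$ is at least
$$(1-\eta\kappa)^2-\Lambda\big(1+g+\eta\kappa(g+2)\big)\ge1-\Lambda-4\eta\kappa-2g .$$
Finally, $g\le\kappa\|w-w_F\|$. □

## Appendix B: Proof of Theorem 1

We use three facts about Rényi DP (RDP) from [8]. Gaussian noise of variance $v$ on a statistic of sensitivity $\Delta$ gives $(\alpha,\alpha\Delta^2/(2v))$-RDP. These parameters add under adaptive composition. Lastly, $(\alpha,r)$-RDP implies $(r+\log(1/\delta)/(\alpha-1),\delta)$-DP.

Fix a stage, with parameters $n,\epsilon,M$. The gradient $\nabla F_i^S$ has sensitivity $2/n_S$, and all iterates lie in $W$. By Lemma 1(b), each descent run costs at most $\alpha CM/(C_1n^2)$.

In the sketch, the central gradient has sensitivity $2/n$, and the central Hessian has Frobenius sensitivity at most $\kappa\sqrt d/n$. Neighboring losses differ by a function whose third derivative is at most $2\rho/n$. By Taylor's theorem, the value, gradient and Hessian of (3) each change by at most $2/n$ in operator norm. Level $k$ thus has squared Euclidean sensitivity at most $4K_k(d+2)/n^2$. The whole sketch therefore also costs at most $\alpha CM/(C_1n^2)$.

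For large $C_1$, the total is at most $\alpha\epsilon^2/(9\log(1/\delta))$. Choosing $\alpha=1+3\log(1/\delta)/\epsilon$ gives $(\epsilon,\delta)$-DP. □

## Appendix C: Proof of Lemma 2

All constants here are absolute. Give half of the clients independent records from $\bigotimes_j{\rm Bernoulli}(p_j)$, and the other half from $\bigotimes_j{\rm Bernoulli}(q_j)$, where $p,q\in[1/4,3/4]^K$.

There are finitely many inputs, so each message kernel has a density with respect to a kernel independent of the data. Multiplying these densities writes the transcript likelihood as a product with one factor per client. Consequently, the datasets are conditionally independent given $\Pi$. Moreover, the transcript density $\pi_{p,q}$ is a factor depending on $p$ times a factor depending on $q$. It is polynomial in $(p,q)$, and its support does not depend on $(p,q)$.

**Step 1: Fisher information.** Fix a client in the first half; the second half is symmetric. The score $s_k$ of its record $x_k$ has independent entries $(x_{kj}-p_j)/(p_j(1-p_j))$. They are centered, bounded by $4$, and have variance less than $6$. Put
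$$V=\mathbb E\Big[\sum_ks_k\,\Big|\,\Pi\Big],\qquad J=\mathbb E\|V\|^2=\sum_k\mathbb E\langle s_k,V\rangle .$$

Let $\mu$ be the joint density of $(x_k,\Pi)$, and let $\mu'$ be the product of its marginals. By privacy, both $(\mu-e^\epsilon\mu')_+$ and $(\mu'-e^\epsilon\mu)_+$ have mass at most $\delta$. Define $b_k=(1-e^\epsilon\mu'/\mu)_+\in[0,1]$, so that $\mathbb Eb_k\le\delta$. Considering the cases $\mu\ge\mu'$ and $\mu<\mu'$ shows that
$$|\mu-\mu'-b_k\mu|\le(e^\epsilon-1)\mu'+(\mu'-e^\epsilon\mu)_+ .$$
Under $\mu'$, the variable $\langle s_k,V\rangle$ has mean zero and second moment at most $6J$. Since $(\mu'-e^\epsilon\mu)_+\le\mu'$, Cauchy–Schwarz gives
$$\mathbb E\langle s_k,V\rangle\le\mathbb E\,b_k\langle s_k,V\rangle+(2\epsilon+\sqrt\delta)\sqrt{6J}.$$
Summing over $k$ yields
$$\sqrt J\le\sqrt6\,n(2\epsilon+\sqrt\delta)+\Big(\mathbb E\Big\|\sum_kb_ks_k\Big\|^2\Big)^{1/2}.\tag{11}$$

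Let $\mathbf S$ be the $n\times K$ matrix with rows $s_k$. Its entries are independent, centered and bounded, so [20, Thm. 4.4.5] gives
$$\Pr\big[\|\mathbf S\|>C(\sqrt n+\sqrt K+t)\big]\le2e^{-t^2}.$$
Thus $\mathbb E(\|\mathbf S\|^2-t_0)_+\le C\delta$ for some $t_0\le C(n+K+\log(1/\delta))$. It follows that
$$\mathbb E\Big\|\sum_kb_ks_k\Big\|^2\le\mathbb E\Big[\|\mathbf S\|^2\sum_kb_k\Big]\le(t_0+C)n\delta .$$
With (4) and (11), this gives $J\le C(n^2\epsilon^2+n\delta K)$.

The transcript score for $p$ is the sum of the vectors $V$ over the first half of the clients. These vectors are orthogonal in $L^2$. Indeed, conditional independence equates their expected inner products with those of the raw scores, which vanish. The diagonal Fisher informations of the transcript therefore satisfy
$$\sum_j(I_j^p+I_j^q)\le C(Un^2\epsilon^2+Un\delta K)\le K/5\tag{12}$$
at every $(p,q)$, once $C_0$ is large and $c_0$ is small.

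**Step 2: Cut and paste.** Draw the pairs $(p_j,q_j)$ independently. Each equals $(t,1/4)$ or $(1/4,t)$ with equal probability, where $t$ is uniform on $[1/4,3/4]$. By (12), some $j$ has $\mathbb E(I_j^p+I_j^q)\le1/5$.

Condition on the other pairs. For $a,b\in\{0,1\}$, let $\pi^{ab}$ be the transcript density when $(p_j,q_j)=(1/4+a/2,\,1/4+b/2)$. Write $H(\pi,\pi')=\|\sqrt\pi-\sqrt{\pi'}\|_2$. Since $\|\partial_{p_j}\sqrt\pi\|_2^2=I_j^p/4$,
$$H^2(\pi^{00},\pi^{10})\le\frac18\int_{1/4}^{3/4}I_j^p(t,1/4)\,dt,$$
and similarly for $\pi^{01}$. The factorization gives $\pi^{00}\pi^{11}=\pi^{10}\pi^{01}$, so $H(\pi^{00},\pi^{11})=H(\pi^{10},\pi^{01})$. The triangle inequality now gives
$$\mathbb E\,H^2(\pi^{00},\pi^{11})\le\tfrac14\mathbb E(I_j^p+I_j^q)\le\tfrac1{20}.$$
Total variation is at most $H$, so its expectation is less than $1/4$.

**Step 3: Accuracy.** Suppose the lemma fails. By Hoeffding's inequality, all empirical means are within $1/32$ of their expectations, except with probability $2Ke^{-Un/512}$. This is at most $0.01$ for small $c_0$, because $K\le2C_0(Un)^2$ and $Un\ge1/c_0$.

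Under $\pi^{11}$, coordinate $j$ has expected mean $3/4$, and all others have at most $1/2$. Hence $\Pr[\hat\jmath=j]\ge0.74$.

Under $\pi^{00}$, coordinate $j$ has expected mean $1/4$. With prior probability $1-(3/4)^{K-1}\ge0.99$, another coordinate has expected mean at least $7/16$. Hence $\Pr[\hat\jmath=j]\le0.27$ on average. The difference exceeds $1/4$, contradicting Step 2. □

## Appendix D: Proof of Theorem 2

We use [19, Lemma 1]. Consider projected stochastic gradient descent with steps $1/(\mu t)$ on a $\mu$-strongly convex function. If the gradient estimates are unbiased with second moment at most $V^2$, then the $T$-th iterate has mean squared distance at most $4V^2/(\mu^2T)$ from the minimizer.

In our routine, $V^2\le C(1+Tdv/U)$. Step 1 therefore gives, for every $\Lambda$,
$$\mathbb E\|\hat w-w_F\|^2\le Cd/(UM_S).\tag{13}$$

Put $R=(1-\Lambda)/(8\kappa)$. The hypothesis reads $1-\Lambda\ge100\eta\kappa^2$, so $6\eta\kappa\le R/2$. Suppose $\|\hat w-w_F\|\le R/2$. By Lemma 1, the ball $\mathbb B(\hat w,R)$ contains $w^\star$, and $G$ is $(1-\Lambda)/2$-strongly convex on it. The cited bound and the smoothness of $G$ give (5) conditionally on this event. By (13), the complementary event has probability at most $Cd/(UM_S)$, and the excess on $W$ is at most $C$. This proves (5).

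For (6), take $f(w,x)=\|w\|^2/2+xw_1$ with $x\in\{0,1\}$. In terms of the overall query and support means,
$$G(w)-G(w^\star)=\tfrac12\big\|(1-\eta)w+(\bar x^S-\eta\bar x^Q)e_1\big\|^2 .$$
Start from all zeros and change $\lfloor1/\epsilon_X\rfloor$ records of one stage-$X$ dataset. This moves $\bar x^X$ by at least $1/(2Un_X\epsilon_X)$. By group privacy and (4), the two output laws satisfy $\Pr[E]\le e\Pr'[E]+1/2$. On one of the two inputs, therefore, the output is at least as close to the other input's minimizer with probability at least $1/8$. Applying this to each stage proves (6). □

## Appendix E: Proof of Theorem 3

Here we use (2) with $t=\eta B$. Thus $l=1$, $L=\kappa$, $\rho=\Lambda$ and $B=1/\eta$, and one unit of risk is $\eta^2lB^2$ in the original units. All constants below are independent of $\eta$, $d$ and $K$.

**Step 1: A cubic that cancels curvature.** Write $w=(w_1,w_\perp)$ and
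$$P(w)=\tfrac12w_1\|w_\perp\|^2\pm\tfrac16w_1^3 .$$
If $\Lambda>\sqrt2$, take the plus sign, $\lambda=\sqrt2$ and $Z=\mathbb R^d$. Otherwise take the minus sign, $\lambda=1$ and $Z=\{w_1=0\}$. In both cases $\dim Z=d'$.

The norm of a symmetric trilinear form on Euclidean space is attained on the diagonal. For a unit vector $u$, the value $\nabla^3P[u,u,u]$ is $3u_1-2u_1^3$ or $3u_1-4u_1^3$, respectively. Hence $\|\nabla^3P\|=\lambda$.

Choose $h\in(1,\kappa)$ and $\beta\in(1/2,1)$ with $h\lambda/\beta<\Lambda$. Put $a=1-\eta h\in[3/4,1]$. Fix $\gamma\in(0,10^{-4}]$ with
$$3\gamma\le\min\{h-1,\ \kappa-h,\ 1-\beta,\ \Lambda-h\lambda/\beta\}.$$
Let $\omega$ be smooth and non-increasing, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For $\tau,R\in(0,1)$, define
$$\zeta(w)=\omega\big((\|w\|/R)^\tau\big),\qquad\psi=\frac{ha}\beta\,\zeta P .$$
Then $\zeta=1$ on $\mathbb B(0,R_0)$, where $R_0=2^{-1/\tau}R$. The chain rule gives $\|\nabla^k\zeta(w)\|\le C\tau\|w\|^{-k}$ for $1\le k\le4$, with $C$ independent of $\tau$ and $R$. By Leibniz's rule, we can fix a small $\tau$ and then a small $R\le1/100$ so that
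$$\|\psi\|_{C^2}\le\gamma,\qquad\|\nabla^3\psi\|\le h\lambda/\beta+\gamma,\qquad\|\nabla^4\psi\|\le C .$$
Here $\|\cdot\|_{C^k}$ is the largest supremum norm among the derivatives of orders $0,\dots,k$.

We claim that
$$a\beta\,\partial_1\psi(w)\le\tfrac12ha^2\|w\|^2,\quad\text{with equality on }Z\cap\mathbb B(0,R_0).\tag{14}$$
To see this, write
$$\partial_1(\zeta P)=\tfrac12\zeta\,(\|w_\perp\|^2\pm w_1^2)-q(w)\frac{w_1P}{\|w\|^2},\qquad0\le q\le C\tau .$$
For the plus sign, $w_1P\ge0$. For the minus sign, $w_1P\ge-w_1^4/6$, and we may take $C\tau\le3$. In both cases the expression is at most $\|w\|^2/2$, with the stated equality.

**Step 2: The loss.** For $\sigma=\pm1$, put
$$\Psi_\sigma(w)=aw-\sigma\beta e_1-\sigma\eta\nabla\psi(w).$$
Since $\|\nabla\Psi_\sigma-aI\|\le\gamma$, this is a diffeomorphism of $\mathbb R^d$. Its inverse has derivatives of orders one to three bounded by $C$.

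For $0<r\le R_0/2$, let
$$\Gamma(w)=\tfrac12h\eta^2\|\nabla\psi(w)\|^2\,\omega\big(\|w\|/(2r)\big).$$
On $\mathbb B(0,2r)$, the function $\|\nabla\psi\|^2$ is a homogeneous quartic. Hence $\|\Gamma\|_{C^3}\le Cr$.

Given $K$, put $s=(r/4)K^{-1/d'}$. By a volume bound, $Z\cap\mathbb B(0,r/2)$ contains points $z_1,\dots,z_K$ at pairwise distance at least $2s$. The open balls $\mathbb B_j$ of radius $s$ around them are disjoint and lie in $\mathbb B(0,r)$. Let $\chi_j(w)=\omega(\|w-z_j\|/s)$. For $x,y\in[0,1]^K$ and $0<A\le1$, set
$$v_x(w)=As^2\sum_jx_j\,(w-z_j)_1\,\chi_j(w),\qquad\phi_y(w)=As^3\sum_jy_j\chi_j(w).$$
Both have $C^3$ norm at most $CA$, and $\|\nabla v_x\|\le CAs^2$.

A record is a triple $(\sigma,x,y)\in\{\pm1\}\times\{0,1\}^K\times\{0,1\}^K$. Its loss is
$$f(w)=\frac h2\|w\|^2+\frac{\sigma\beta}\eta w_1+g(w),\qquad g=\sigma(\psi+v_x)-(\Gamma+\phi_y)\circ\Psi_\sigma^{-1}.\tag{15}$$
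Take $r$ and $A$ to be constants small enough that $v_x$ and $(\Gamma+\phi_y)\circ\Psi_\sigma^{-1}$ have $C^3$ norm at most $\gamma$. Then $\|g\|_{C^2}\le3\gamma$ and $\|\nabla^3g\|\le\Lambda$, which gives Assumption 1. Assumption 2 holds because
$$\|\nabla f-hw\|\le\beta/\eta+3\gamma\le1/\eta .$$

**Step 3: The objective.** Give all records of client $i$ the sign $\sigma_i$, using each sign for half of the clients. The loss is affine in $(x,y)$, so $F_i^X$ has the form (15) with averaged labels. Denote its perturbation by $g_i^X$. Let $x_i$ be the mean $x$-label in the query set and $y_i$ the mean $y$-label in the support set. Let $\bar x,\bar y$ be their averages over clients.

We have $\theta_i=aw-\sigma_i\beta e_1-\eta\nabla g_i^Q(w)$. Substituting in (1) and using $\sum_i\sigma_i=0$ gives, after we drop the constant $h\beta^2/2-\beta^2/\eta$,
$$G(w)=\frac1U\sum_i\Big[\frac h2\|aw-\eta\nabla g_i^Q(w)\|^2-\sigma_ia\beta\,\partial_1g_i^Q(w)+g_i^S(\theta_i)\Big].\tag{16}$$
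If $\|w\|\ge1/8$, this is at least $\frac12(3/32-3\gamma)^2-6\gamma>0$.

Now let $\|w\|<1/8$. The first part of $g$ is supported in $\mathbb B(0,R)$, and the second within distance $2r+\gamma$ of $-\sigma\beta e_1$. Also $\|\theta_i\|>1/4$. Thus only the first part is active at $w$, and only the second at $\theta_i$. In particular,
$$\theta_i=\Psi_{\sigma_i}(w)-\sigma_i\eta\nabla v_{x_i}(w).$$
With all labels zero, (16) becomes
$$G_0=\Big[\tfrac12ha^2\|w\|^2-a\beta\,\partial_1\psi\Big]+\Big[\tfrac12h\eta^2\|\nabla\psi\|^2-\Gamma\Big].$$
By (14) and the definition of $\Gamma$, both brackets are nonnegative, and both vanish at every $z_j$.

**Step 4: The outer stage.** Set all query labels, and all $x$-labels, to zero. For $\|w\|<1/8$,
$$G=G_0-As^3\sum_j\bar y_j\chi_j .$$
Decode an output in $\mathbb B_j$ as $\hat\jmath=j$, and any other output as $\hat\jmath=1$. In all cases $G(w_{\rm out})\ge-As^3\bar y_{\hat\jmath}$, whereas $G(z_j)=-As^3\bar y_j$.

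A private learning protocol is thus an $(\epsilon_S,\delta)$-DP selection protocol for the $y$-labels. Take $K=\lceil C_0UN_S\rceil$. By Lemma 2, some input has expected excess at least
$$As^3/32\ge c(UN_S)^{-3/d'} .$$

**Step 5: The inner stage.** Set all support labels, and all $y$-labels, to zero. For $\|w\|<1/8$, (16) gives
$$G=G_0-a\beta\,\partial_1v_{\bar x}+\mathcal E,$$
where $\mathcal E$ vanishes outside the balls $\mathbb B_j$.

Inside these balls, $\|aw-\sigma_i\eta\nabla\psi\|\le Cr$ and $\|\nabla v_{x_i}\|\le CAs^2$. Moreover, $\Gamma\circ\Psi_{\sigma_i}^{-1}$ is $Cr$-Lipschitz. Hence $|\mathcal E|\le CrAs^2$, with $C$ independent of $r$ and $A$. We take the constant $r$ in Step 2 small enough that $|\mathcal E|\le As^2/200$.

Since $\omega$ is non-increasing, $\partial_1v_{\bar x}\le As^2\bar x_j$ on $\mathbb B_j$, with equality at $z_j$. With the same decoder,
$$G(w_{\rm out})-G(w^\star)\ge As^2\Big[a\beta\big(\max_j\bar x_j-\bar x_{\hat\jmath}\big)-\tfrac1{100}\Big].$$
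As $a\beta\ge3/8$, a selection error of $1/8$ costs at least $As^2/32$. Take $K=\lceil C_0UN_Q\rceil$. By Lemma 2, some input has expected excess at least
$$As^2/128\ge c(UN_Q)^{-2/d'} .$$
The larger of the bounds in Steps 4 and 5 is at least half their sum. Restoring the units proves (7). □

## Appendix F: Proof of Theorem 4

By Lemma 1(b), $G(w)-G(w^\star)\le C\|w-w^\star\|^2$ on $W$. Together with Lemma 1(a) and (13), this proves (8). If $M_0<6^d$, the first bracket in (9) is at least a positive absolute constant, and (9) follows. Assume from now on that $M_0\ge6^d$.

**Step 1: One sketch.** Let $\xi_k$ be the largest absolute noise entry at level $k\ge1$. There are at most $(d+1)^2M$ entries, and $dm\le\log_2M$. The Gaussian maximal inequality gives
$$\mathbb E\xi_k\le C\sqrt{dmK_k\log M/M}.$$
A point $\theta$ lies within $r_k$ of the level-$k$ ancestor of its nearest point in $\mathcal V_m$. On the unit ball, the noise polynomial added to (3) and its gradient are bounded by $3d\xi_k$.

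Take $j=3$ for values and $j=2$ for gradients. Uniformly in $\theta$, the Taylor remainder and the noise at levels $1,\dots,m$ contribute at most
$$\rho r_m^j+3d\rho\sum_{k=1}^mr_k^j\xi_k.\tag{17}$$
Here $r_k=6R_1K_k^{-1/d}$, and the maximality of $m$ gives $r_m\le12R_1M^{-1/d}$. Since $j/d\le1/2$ and $K_k\le M$, we have $K_k^{-j/d}\sqrt{K_k/M}\le M^{-j/d}$. The expectation of (17) is therefore at most
$$C\eta^{j-1}M^{-j/d}(dm)^{3/2}\sqrt{\log M}\le C\eta^{j-1}M^{-j/d}\log^2M .$$
The central gradient and Hessian errors have expected norms at most $C\sqrt{d/M}$ and $Cd^{3/2}/\sqrt M$. Including them gives
$$\mathbb E\sup_\theta\big|\hat\Phi(\theta)-\Phi(\theta)+\Phi(\hat w)\big|\le C\Big(\eta\sqrt{d/M}+\eta^2M^{-3/d}\log^2M\Big),\tag{18}$$
$$\eta\,\mathbb E\sup_\theta\big\|\widehat{\nabla\Phi}(\theta)-\nabla\Phi(\theta)\big\|\le C\Big(\eta\sqrt{d/M}+\eta^2M^{-2/d}\log^2M\Big).\tag{19}$$

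**Step 2: Composition.** For $w\in\mathbb B(\hat w,6\eta\kappa)\subset W$, the true inner model $\theta_i(w)$ lies in $\mathbb B(\hat w,R_1)$. Projection onto this ball cannot increase the error in estimating $\theta_i(w)$, and $F_i^S$ is $7\kappa$-Lipschitz there. Hence
$$\mathbb E\sup_w\big|\hat G(w)-G(w)+F(\hat w)\big|$$
is at most the bound (18) with $M=M_S$, plus $7\kappa$ times the bound (19) with $M=M_Q$. Minimizing $\hat G$ loses at most twice this uniform error relative to the best candidate.

By Lemma 1(a), some candidate lies within $\|\hat w-w_F\|+\eta/M_S$ of $w^\star$. By (13), its expected excess is at most $C(d/(UM_S)+\eta^2/M_S^2)$. Adding these bounds and restoring the units proves (9). □

## References

[1] K. Wei, J. Li, C. Ma, M. Ding, W. Chen, J. Wu, M. Tao, and H. V. Poor, "Personalized federated learning with differential privacy and convergence guarantee," *IEEE Trans. Inf. Forensics Security*, 2023, doi:10.1109/TIFS.2023.3293417.

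[2] C. Finn, P. Abbeel, and S. Levine, "Model-agnostic meta-learning for fast adaptation of deep networks," in *Proc. ICML*, 2017.

[3] A. Fallah, A. Mokhtari, and A. Ozdaglar, "Personalized federated learning with theoretical guarantees: A model-agnostic meta-learning approach," in *Proc. NeurIPS*, 2020.

[4] C. Finn, A. Rajeswaran, S. Kakade, and S. Levine, "Online meta-learning," in *Proc. ICML*, 2019.

[5] R. Xu, L. Chen, and A. Karbasi, "Meta learning in the continuous time limit," 2020, arXiv:2006.10921.

[6] A. Lowy and M. Razaviyayn, "Private federated learning without a trusted server: Optimal algorithms for convex losses," 2021, arXiv:2106.09779.

[7] T. T. Cai and Y. Li, "A van Trees lower bound for fully interactive differentially private federated learning," 2026, arXiv:2605.19813.

[8] I. Mironov, "Rényi differential privacy," in *Proc. IEEE CSF*, 2017.

[9] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, vol. 68, no. 4, 2004.

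[10] T. T. Cai, A. Chakraborty, and L. Vuursteen, "Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints," 2024, arXiv:2406.06755.

[11] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, "The limits of two-party differential privacy," in *Proc. IEEE FOCS*, 2010.

[12] D. Alistarh and J. H. Korhonen, "Towards tight communication lower bounds for distributed optimisation," 2020, arXiv:2010.08222.

[13] J. Ullman, "Tight lower bounds for locally differentially private selection," 2018, arXiv:1802.02638.

[14] J. Duchi and R. Rogers, "Lower bounds for locally private estimation via communication complexity," in *Proc. COLT*, 2019.

[15] H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, and S. Zhou, "Complexity of differentially private selection via federated APIs," 2026, arXiv:2610.38789.

[16] J. Li, M. Khodak, S. Caldas, and A. Talwalkar, "Differentially private meta-learning," in *Proc. ICLR*, 2020.

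[17] M. Aliakbarpour *et al.*, "Privacy in metalearning and multitask learning: Modeling and separations," 2024, arXiv:2412.12374.

[18] M. Rafiei *et al.*, "Privacy challenges in meta-learning: An investigation on model-agnostic meta-learning," 2024, arXiv:2406.00249.

[19] A. Rakhlin, O. Shamir, and K. Sridharan, "Making gradient descent optimal for strongly convex stochastic optimization," in *Proc. ICML*, 2012.

[20] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[21] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proc. IEEE FOCS*, 2007.

[22] Z. Wang *et al.*, "Differentially private data releasing for smooth queries," *J. Mach. Learn. Res.*, vol. 17, 2016.

[23] Y. He, R. Vershynin, and Y. Zhu, "Algorithmically effective differentially private synthetic data," in *Proc. COLT*, 2023.
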